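\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\DR}{{\sf DR}}
\newcommand{\NP}{${\cal NP}$}

\begin{document}

\title{{\bf Which Graphs Are Defense-Optimal\\ for Selfish Defenders? A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a graph with $n$ vertices, none of them isolated, selfish {\it attackers} choose vertices and $\delta$
selfish {\it defenders} choose edges. Defenders who catch the same attacker split the reward equally. The
graph is {\it Defense-Optimal} if, in some Nash equilibrium, the expected fraction of attackers caught is
$\min\{1,2\delta/n\}$. Mavronicolas, Monien and Papadopoulou classified these graphs, using a separate
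argument for each of three ranges of $\delta$.

We give a short proof of their whole classification through one criterion: a graph is Defense-Optimal if and
only if its vertices can be covered by $\delta$ sets, each of size exactly $\max\{2,n/\delta\}$ and each
inducing a subgraph with a Fractional Perfect Matching.
\begin{itemize}
\item Necessity is the equality case of the fact that $\delta$ edges cover at most $\min\{n,2\delta\}$
vertices.
\item Sufficiency comes from one construction, in which each vertex is attacked in proportion to the number
of sets that contain it.
\end{itemize}
Their complexity results follow in a few lines each. Recognition is \NP-complete when $\delta\le n/2$ is part
of the input, and a Defense-Optimal Nash equilibrium can be found in polynomial time when $\delta$ is at
least the size of a Minimum Edge Cover.
\end{abstract}

\section{Introduction}

\subsection{The Model and its Rationale}

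Mavronicolas, Monien and Papadopoulou~\cite{MMP} asked how well a network can be protected by agents who
compete for rewards. The network is a graph $G=\langle V,E\rangle$ with $n$ vertices, none of them isolated.
Each of $\alpha\ge1$ {\it attackers} picks a vertex and hopes to escape. Each of $\delta\ge1$ {\it defenders}
picks an edge and catches the attackers at its ends. A caught attacker is worth one unit, divided equally
among the defenders who caught her.

The {\it Defense-Ratio} of a Nash equilibrium is $\alpha$ divided by the expected number of attackers caught.
It is never below $\max\{1,\frac{n}{2\delta}\}$, and $G$ is {\it Defense-Optimal} if some Nash equilibrium
attains this bound. The main theorem of~\cite{MMP} classifies Defense-Optimal graphs. It has three parts;
$\beta'(G)$ denotes the size of a Minimum Edge Cover.
\begin{itemize}
\item \underline{{\em Few} defenders ($\delta\le n/2$):} $G$ is Defense-Optimal exactly when it has a
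{\it $\delta$-Partitionable Fractional Perfect Matching}. With $\delta$ part of the input, deciding this is
\NP-complete \cite[Theorem 7.4, Corollary 7.7]{MMP}.
\item \underline{{\em Many} defenders ($n/2<\delta<\beta'(G)$):} $G$ is never Defense-Optimal
\cite[Theorem 8.1]{MMP}.
\item \underline{{\em Too many} defenders ($\delta\ge\beta'(G)$):} $G$ is always Defense-Optimal. An
equilibrium witnessing this can be found in polynomial time, and it can be taken pure if $2\delta$ divides
$\alpha$ \cite[Theorems 9.2 and 9.5, Corollary 9.3]{MMP}.
\end{itemize}

\subsection{Contribution}

We give a simpler proof of all three parts, under the original hypotheses. Call a vertex set a {\it block} if
the subgraph it induces has a Fractional Perfect Matching. The three ranges turn out to be instances of one
statement, valid for all $\alpha,\delta\ge1$ (Theorem~\ref{thm:main}):
\begin{quote}
{\it $G$ is Defense-Optimal if and only if $V$ is a union of $\delta$ blocks, not necessarily distinct, each
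of size exactly $\max\{2,n/\delta\}$.}
\end{quote}
Its proof consists of Propositions~\ref{prop:nec} and~\ref{prop:suf}, which use only the definitions. For the
complexity claims we also use three textbook facts: Hall's Theorem, the \NP-completeness of {\sf PARTITION
INTO TRIANGLES}, and the polynomial time computation of a Minimum Edge Cover. No result of~\cite{MMP} is
assumed.

\subsection{Related Work and Comparison}

The game with one defender comes from~\cite{MPPS}, and its Defense-Ratio was studied in~\cite{MMPPS}. For
$\delta=1$, the characterization by Fractional Perfect Matchings is due to~\cite{MPPPS}. Akrida, Deligkas,
Melissourgos and Spirakis~\cite{ADMS} treat one defender who chooses a connected subgraph of a given size.
They bound the Defense-Ratio through the expected number of covered vertices, as we do. For $\delta>1$, the
only earlier proof we know of is that of~\cite{MMP}. (Numbering and comparisons refer to its arXiv version;
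we have not seen the full text of the journal version.)

Several ingredients are taken from~\cite{MMP}: the averaging bound, the rescaling between defenders'
strategies and Fractional Perfect Matchings, the disjointness of the supports of few defenders, and the
choice of {\sf PARTITION INTO TRIANGLES}. In each range, our equilibrium specializes to one found there. The
proof becomes simpler in four places.
\begin{itemize}
\item {\it Total reward.} In~\cite{MMP}, the defenders' total utility (Proposition 5.4) is derived from a
formula for each defender's expected share, an alternating-sum identity and inclusion--exclusion (Lemmas 3.1,
4.1, 4.5, 4.7 and 4.8). We add up the shares before taking expectations, which removes all of these.
\item {\it Necessity.} There, few defenders are handled by a strict union bound (Lemma 4.2, Proposition 7.1)
and many defenders by an analysis of ``maxhitters'' (Lemma 4.4, Theorem 8.1). Here both follow from one
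observation: in a Defense-Optimal equilibrium, {\em every} possible outcome covers exactly $\min\{n,2\delta\}$
vertices.
\item {\it Sufficiency.} Three constructions are verified separately there (Theorem 6.3, Proposition 7.9 and
Theorem 9.2, the last together with Proposition 9.1 and Theorem 6.5). Here one verification serves for all.
\item {\it Hardness.} The reduction there rests on two cycle-elimination algorithms (Section 2.3) and a
structure theorem (Proposition 2.17). We only need that a block with three vertices is a triangle, and this
holds because $\frac32-1>0$.
\end{itemize}
We do not reprove the side results of~\cite{MMP} that the classification no longer needs, such as the
elimination algorithms or the conditions on arbitrary pure equilibria.

\subsection{Road Map}

Sections~\ref{sec:graphs} and~\ref{sec:game} set up blocks and the game. The criterion is proved in
Section~\ref{sec:opt}. Sections~\ref{sec:few}, \ref{sec:many} and~\ref{sec:toomany} read off the three
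ranges, and Section~\ref{sec:end} notes an extension. We write $[\delta]=\{1,\dots,\delta\}$, and we fix
\[
k=\max\Big\{2,\frac n\delta\Big\}.
\]

\section{Background and Preliminaries from Graph Theory}\label{sec:graphs}

\subsection{Fractional Perfect Matchings}

The graph $G=\langle V,E\rangle$ is simple and has $n\ge2$ vertices, none of them isolated. An edge is a set
of two vertices, and $G(B)$ is the subgraph induced by $B\subseteq V$. An {\it Edge Cover} is a set of edges
with union $V$; its least possible size is $\beta'(G)\ge n/2$.

A {\it Fractional Perfect Matching} of a graph assigns non-negative weights to the edges so that the weights
at each vertex add up to $1$. A non-empty set $B\subseteq V$ is a {\it block} if $G(B)$ has a Fractional
Perfect Matching $f$. Summing over the vertices of $B$ counts each edge twice, so
\begin{equation}\label{eq:weight}
\sum_e f(e)=\frac{|B|}{2}.
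\end{equation}
Following~\cite{MMP}, a Fractional Perfect Matching of $G$ is {\it $\delta$-Partitionable} if its edges of
positive weight split into $\delta$ vertex-disjoint parts, each of total weight $\frac{n}{2\delta}$.

\subsection{Block Covers}

\begin{definition}
A \textbf{\emph{Block Cover}} is a list $B_1,\dots,B_\delta$ of blocks, each of size exactly $k$, whose union
is $V$. Repetitions are allowed.
\end{definition}

\noindent In particular, there is no Block Cover unless $k$ is an integer. The next lemma translates the
definition into the terms of~\cite{MMP}.

\begin{lemma}\label{lem:translate}
{\sf (i)} For $\delta\ge n/2$, a Block Cover exists if and only if $\delta\ge\beta'(G)$.
{\sf (ii)} For $\delta\le n/2$, a Block Cover exists if and only if $G$ has a $\delta$-Partitionable
Fractional Perfect Matching.
\end{lemma}

\begin{proof}
{\sf (i)} Here $k=2$, and the blocks of size $2$ are the edges.

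{\sf (ii)} Here $k\delta=n$, so the blocks of a Block Cover are disjoint. Their Fractional Perfect Matchings
combine into one for $G$, which is $\delta$-Partitionable by~\eqref{eq:weight}. Conversely, the vertex sets
of the $\delta$ parts partition $V$. Each part carries all the weight at its own vertices, so its vertex set
is a block, of size $n/\delta$ by~\eqref{eq:weight}.
\end{proof}

\section{Game-Theoretic Framework}\label{sec:game}

In an {\it outcome}, each attacker has chosen a vertex and each defender an edge. A defender {\it hits} the
two ends of her edge, and $C$ denotes the set of all vertices that are hit. An attacker in $C$ is
{\it caught} and gets utility $0$; any other attacker gets $1$. At each end $v$ of her edge, a defender
collects the number of attackers at $v$ divided by the number of defenders who hit $v$. Her utility is the
sum of these two amounts. Thus, {\em in every outcome, the defenders' utilities add up to the number of
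attackers caught.}

In a {\it profile} $\sigma$, the players choose independently at random; $\sigma_j$ is the distribution on
$E$ used by defender $j\in[\delta]$. A profile is a {\it Nash equilibrium} if no player can raise her expected
utility by changing only her own distribution. Set
\[
h(v)=\mathbb{P}_\sigma(v\in C).
\]
An attacker who chooses $v$ has expected utility $1-h(v)$. So she plays a best response exactly when she uses
only vertices that minimize $h$.

The {\it Defense-Ratio} $\DR_\sigma$ of a Nash equilibrium is $\alpha$ divided by the defenders' total
expected utility. By the remark above, $1/\DR_\sigma$ is the expected fraction of attackers caught. The
equilibrium is {\it Defense-Optimal} if
\[
\DR_\sigma=\max\Big\{1,\frac{n}{2\delta}\Big\}=\frac k2,
\]
and $G$ is {\it Defense-Optimal} if it has such an equilibrium.

\section{Defense-Optimal Nash Equilibria}\label{sec:opt}

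\subsection{Necessary Condition}

\begin{proposition}\label{prop:nec}
If $\sigma$ is a Defense-Optimal Nash equilibrium, then $G$ has a Block Cover. For $\delta\le n/2$, one may
take as $B_j$ the set of vertices that defender $j$ hits with positive probability.
\end{proposition}

\begin{proof}
In any Nash equilibrium, each attacker is caught with probability $\min_v h(v)$. Since $\delta$ edges cover
at most $\min\{n,2\delta\}$ vertices,
\[
\frac{1}{\DR_\sigma}\;=\;\min_{v\in V}h(v)\;\le\;\frac1n\sum_{v\in V}h(v)
\;=\;\frac{\mathbb{E}_\sigma|C|}{n}\;\le\;\frac{\min\{n,2\delta\}}{n}\;=\;\frac2k .
\]
As $\sigma$ is Defense-Optimal, both inequalities are equalities. This means:
\begin{itemize}
\item[{\sf (a)}] $h(v)=2/k$ for every vertex $v$;
\item[{\sf (b)}] $|C|=\min\{n,2\delta\}$ in every outcome of positive probability.
\end{itemize}
If $\delta>n/2$, then by {\sf (b)} the $\delta$ edges of any such outcome cover $V$. Since $k=2$, they form a
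Block Cover.

If $\delta\le n/2$, then by {\sf (b)} two defenders never hit the same vertex. Since they choose
independently, the sets $B_j$ in the statement are disjoint. By {\sf (a)} these sets cover $V$, and
$\sum_{e\ni v}\sigma_j(e)=h(v)=2/k$ for each $v\in B_j$. So $\frac k2\sigma_j$ is a Fractional Perfect
Matching of $G(B_j)$. Its total weight is $k/2$, so $|B_j|=k$ by~\eqref{eq:weight}.
\end{proof}

\subsection{Sufficient Condition}

Take a Block Cover $B_1,\dots,B_\delta$ and a Fractional Perfect Matching $f_j$ of each $G(B_j)$. Call
defender $j$ an {\it owner} of the vertices in $B_j$. Let $m(v)\ge1$ be the number of owners of $v$, so that
$\sum_v m(v)=k\delta$, and put $c=\frac{\alpha}{k\delta}$. Consider profiles with these two properties:
\begin{itemize}
\item[{\sf (D)}] each defender $j$ plays $\sigma_j=\frac2k f_j$;
\item[{\sf (A)}] the expected number of attackers at each vertex $v$ is $c\cdot m(v)$.
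\end{itemize}
Such profiles exist: $\frac2k f_j$ is a distribution by~\eqref{eq:weight}, and {\sf (A)} holds if every
attacker chooses $v$ with probability $\frac{m(v)}{k\delta}$.

\begin{proposition}\label{prop:suf}
Every profile satisfying {\sf (D)} and {\sf (A)} is a Defense-Optimal Nash equilibrium.
\end{proposition}

\begin{proof}
A vertex $v$ is hit only by its owners, by each with probability $2/k$. If $m(v)\ge2$, then two blocks
overlap, so $k\delta>n$ and therefore $k=2$. Hence,
\begin{equation}\label{eq:owners}
\text{either $v$ has a single owner, or all its owners hit it with probability $2/k=1$.}
\end{equation}
In both cases $h(v)=2/k$. So all attackers play best responses, and the expected fraction caught is $2/k$.

Now fix a defender $j$. By~\eqref{eq:owners}, the number of {\em other} defenders who hit $v$ is always at
least $m(v)-1$, and it is exactly $m(v)-1$ if $v\in B_j$. So if $j$ chooses an edge at $v$, her share of the
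attackers there is at most $1/m(v)$, with equality if $v\in B_j$. By {\sf (A)}, she expects to collect at
most $c$ at $v$, and exactly $c$ if $v\in B_j$. Thus no edge earns her more than $2c$, while every edge
inside $B_j$ earns exactly $2c$. She uses only edges inside $B_j$, so she plays a best response.
\end{proof}

\subsection{Characterization}

Together, Propositions~\ref{prop:nec} and~\ref{prop:suf} give:

\begin{theorem}\label{thm:main}
For all $\alpha,\delta\ge1$, a graph without isolated vertices is Defense-Optimal if and only if it has a
Block Cover.
\end{theorem}

\section{Few Defenders}\label{sec:few}

\subsection{Characterization and Complexity}

By Lemma~\ref{lem:translate}{\sf (ii)}, Theorem~\ref{thm:main} takes the following form.

\begin{theorem}[{\cite[Theorem 7.4]{MMP}}]\label{thm:few}
For $\delta\le n/2$, the Defense-Optimal graphs are exactly those with a $\delta$-Partitionable Fractional
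Perfect Matching.
\end{theorem}

\noindent In such a graph $\delta$ divides $n$, because $n/\delta$ is the size of a block. For $\delta=n/2$,
a Block Cover is just a Perfect Matching. These remarks are Corollaries 7.5 and 7.6 of~\cite{MMP}.

\begin{theorem}[{\cite[Corollary 7.7]{MMP}}]\label{thm:np}
Given $G$ and $\delta\le n/2$, it is \NP-complete to decide whether $G$ is Defense-Optimal. This holds for
every $\alpha\ge1$, and already for instances with $\delta=n/3$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, the question is whether a Block Cover exists.

{\it Hardness.} Let $\delta=n/3$, so that $k=3$. A triangle is a block, with all weights $\frac12$.
Conversely, a block with three vertices has total weight $\frac32$ by~\eqref{eq:weight}. The edges at any one
vertex carry only weight $1$, so the other two vertices are adjacent; hence the block is a triangle. Block
Covers are therefore the partitions of $V$ into triangles. Deciding whether a graph on $3\delta$ vertices has
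such a partition is \NP-complete~\cite[GT11]{GJ}. (Instances with an isolated vertex are negative, and may be
replaced by the path on three vertices.)

{\it Membership.} We use a classical certificate (see \cite{Tutte} and \cite[Chapter 2]{SU}): a non-empty set
$B$ is a block if and only if some permutation $\pi$ of $B$ maps every vertex to a neighbor. Indeed, given
$\pi$, add weight $\frac12$ to the edge $\{v,\pi(v)\}$ for each $v\in B$; this yields a Fractional Perfect
Matching. Conversely, let $f$ be a Fractional Perfect Matching of $G(B)$, taken to be $0$ on non-edges. For
$S\subseteq B$, let $N(S)$ be the set of vertices of $B$ with a neighbor in $S$. Then
\[
|S|=\sum_{u\in S}\sum_{v\in N(S)}f(\{u,v\})\le|N(S)| .
\]
By Hall's Theorem~\cite{Hall}, these inequalities allow us to choose distinct neighbors $\pi(v)\in B$ for all
$v\in B$. So the sets $B_j$, with one permutation each, certify a Block Cover and can be checked in
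polynomial time.
\end{proof}

\subsection{Perfect-Matching Graphs}

A profile is {\it perfect-matching} if the edges that the defenders use with positive probability form a
Perfect Matching.

\begin{theorem}[{\cite[Theorem 7.8]{MMP}}]
Let $G$ have a Perfect Matching, and let $\delta\le n/2$. A perfect-matching, Defense-Optimal Nash
equilibrium exists exactly when $2\delta$ divides $n$.
\end{theorem}

\begin{proof}
If $2\delta$ divides $n$, split a Perfect Matching into $\delta$ groups of $k/2$ edges. Their vertex sets
form a Block Cover; apply Proposition~\ref{prop:suf} with $f_j$ the indicator of group $j$. Conversely, in
such an equilibrium the edges used by defender $1$ form a matching. By Proposition~\ref{prop:nec} they cover
exactly $n/\delta$ vertices, so $n/\delta$ is an even integer.
\end{proof}

\section{Many Defenders}\label{sec:many}

\begin{theorem}[{\cite[Theorem 8.1]{MMP}}]
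No graph $G$ with $n/2<\delta<\beta'(G)$ is Defense-Optimal.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:translate}{\sf (i)} there is no Block Cover; apply Theorem~\ref{thm:main}.
\end{proof}

\section{Too Many Defenders}\label{sec:toomany}

A profile is {\it defender-pure} if no defender randomizes, and {\it pure} if no player does. A defender-pure
profile is {\it vertex-balanced} if the expected number of attackers at $v$, divided by the number of
defenders who hit $v$, is the same positive constant for all $v\in V$.

\begin{theorem}[{\cite[Theorems 9.2 and 9.5, Corollary 9.3]{MMP}}]
For $\delta\ge\beta'(G)$, a defender-pure, vertex-balanced, Defense-Optimal Nash equilibrium exists and can
be found in polynomial time. If also $2\delta$ divides $\alpha$, it can be chosen pure.
\end{theorem}

\begin{proof}
Here $k=2$. A Minimum Edge Cover is found in polynomial time by taking a Maximum Matching~\cite{Edmonds} and
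adding one edge at each unmatched vertex \cite[Theorem 3.1.22]{West}. Repeat one of its edges until the list
has length $\delta$. This is a Block Cover, so Proposition~\ref{prop:suf} applies. By {\sf (D)}, defender $j$
plays the edge $B_j$ with probability $1$, and so exactly $m(v)$ defenders hit $v$. By {\sf (A)}, the profile
is vertex-balanced with constant $c=\frac{\alpha}{2\delta}$.

To realize {\sf (A)}, let every attacker choose $v$ with probability $\frac{m(v)}{2\delta}$. If $2\delta$
divides $\alpha$, the numbers $c\cdot m(v)$ are integers with sum $\alpha$, so we may instead place exactly
$c\cdot m(v)$ attackers at each vertex $v$.
\end{proof}

\section{Epilogue}\label{sec:end}

Both thresholds of~\cite{MMP} come from one covering condition. At $\delta=n/2$ the blocks have shrunk to
single edges, and at $\delta=\beta'(G)$ there are enough edges to cover $V$.

Section~\ref{sec:opt} uses only that all edges have the same size. Suppose that $E$ is instead any family of
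$r$-element sets with union $V$, and define blocks by weights on the members of $E$ that they contain. Put
$k=\max\{r,n/\delta\}$, and call a Nash equilibrium Defense-Optimal if its Defense-Ratio is $k/r$. Then
\eqref{eq:weight}, Propositions~\ref{prop:nec} and~\ref{prop:suf}, and Theorem~\ref{thm:main} hold with the
same proofs, reading $r$ for the edge size $2$. The method relies on equality in the counting bound, so it
does not determine the best Defense-Ratio of a graph that has no Block Cover.

\end{document}
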